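# How Many States Does an Aggregated Storage Model Need? Sharp Bounds for Devices with Common Constraint Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations of storage devices are often scheduled through one battery with summed bounds, although such a schedule may be impossible to deliver. We ask how accuracy improves when the aggregated model has $d$ states. We consider lossless devices whose constraints are multiples of a common power profile and a common energy profile, and whose durations differ by a factor of at most $r$. Summing bounds over $d$ suitable groups, which may share devices, overstates the feasible set by a factor of at most
$$\alpha_d(r)=\cosh^2\!\Big(\frac{\operatorname{arcosh}\sqrt r}{2d}\Big).$$
After derating by this factor, a constant matrix disperses every schedule. We prove converses for stationary profiles, sufficiently long horizons and vanishing sampling period. The factor $\alpha_d(r)$ is the exact worst-case optimum over all linear projections to $d$ states that retain the total energy. For each population, groups come within twice the error of the best such projection. Nonlinear continuous aggregation does not improve the leading term of the worst-case error as $d\to\infty$.

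## I. Introduction

An aggregator has to commit to the total power of its devices, but it can assign their individual powers later. This makes it attractive to schedule with a model that has few states. Appino, Hagenmeyer and Faulwasser [1] describe aggregation as a linear projection of the device states to a space of lower dimension. They analyze the projection to one state, the total energy, and seek a dispersion rule that acts point-wise in time. Their consistent dispersions make the summed bounds exact for one step. Over several steps the summed bounds can fail, as Example 1 below shows.

Other work has mostly addressed a single battery or the exact feasible set. Inner and outer battery models are given in [2]. A recent realizability guarantee for a single composite battery assumes equal durations [3], and the error caused by unequal durations is documented in [4]. Exact descriptions use a capacity curve for discharge-only operation [5] and generalized polymatroids in general [6].

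The closest work is the multi-battery model of Al Taha, Vincent and Bitar [7]. It covers more general devices than we do, clusters them by $k$-means, and computes an inner approximation with an affine dispersion. It gives neither a rate in the number of batteries nor a lower bound. To our knowledge, the following question has not been posed: *How accurate can an aggregated model with $d$ states be, and can any choice of states do better than summing over groups?*

We answer it for lossless devices with common constraint profiles. Our contributions are:

- We construct $d$ groups with accuracy $\alpha_d(r)$, for any number of devices and any horizon, together with a linear dispersion that needs neither forecasts nor memory.
- For stationary profiles, long horizons and vanishing sampling period, we show that no linear projection retaining the total energy has a better worst case. For each population, if such a projection achieves $1+\varepsilon$, then equally many groups achieve $1+2\varepsilon$.
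- In the same regime, we prove an asymptotically matching lower bound for all models whose states depend continuously on the device trajectories. Exact aggregation needs one state per distinct duration.

Our construction approximates a concave function by a piecewise-linear one. Quadratic convergence of the absolute error is classical for this task [8], and optimal approximations of a given curve are studied in [9]. For the worst-case relative error, Magnanti and Stratila [10] obtain $(1+r^{1/(2d)})/2$ from a geometric grid. This equals $\alpha_d(r)$ for $d=1$, but its error decays only like $1/d$. They ask for tighter bounds on the number of pieces. As a by-product, we determine this number for concave majorants to within two.

Section II states the problem. Sections III and IV introduce group models and their dispersion. Section V contains the main results and their proofs. Section VI discusses consequences and limitations, and Section VII concludes.

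## II. Scheduling with Aggregated Models

### A. Energy-Constrained Devices

Device $j\in\{1,\dots,N\}$ has a power rating $u_j>0$, a capacity $c_j>0$ and a *duration* $\tau_j=c_j/u_j$. All durations lie in $[\tau_{\min},\tau_{\max}]$, and we put
$$r=\tau_{\max}/\tau_{\min}>1,\qquad \Lambda=\operatorname{arcosh}\sqrt r .$$
Energy is measured from its initial value. With sampling period $\delta$ and $k=0,\dots,K-1$,
$$e_j(k+1)=e_j(k)+\delta\,p_j(k),\qquad e_j(0)=0. \tag{1}$$

**Assumption 1 (Common profiles).** There are compact intervals $\mathcal P(k)$ and $\mathcal E(k+1)$ containing $0$ such that the constraints of every device are
$$p_j(k)\in u_j\mathcal P(k),\qquad e_j(k+1)\in c_j\mathcal E(k+1). \tag{2}$$

This assumption holds throughout, except in Section VI-A. It covers, for instance, batteries that start from a common state of charge and share an availability pattern. A trajectory satisfying (1)–(2) is *admissible*. The schedules $P(k)=\mathbf 1^\top\mathbf p(k)$ of admissible trajectories form a polytope $\mathcal F\subset\mathbb R^K$ containing $0$.

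The lower bounds concern the following special case.

**Assumption 2 (Stationary setting).** We have $\mathcal P(k)=[-\rho,1]$ and $\mathcal E(k)=[-\sigma,1-\sigma]$ with $\rho\ge1$ and $\sigma\in[0,1]$. Moreover,
$$\eta:=3\delta/\tau_{\min}<1,\qquad K\ge 3k_0,\qquad k_0:=\lceil\tau_{\max}/\delta\rceil .$$

The condition $\rho\ge1$ is a sign convention: the slower direction counts as charging.

### B. Aggregated Models and Their Order

**Definition 1 (Aggregated model).** A *model of order $d$* is given by sets $\mathcal S_k\subseteq\mathbb R^d\times\mathbb R\times\mathbb R^d$. Its feasible set $\mathcal M$ consists of the schedules for which some state sequence satisfies
$$(\mathbf y(k),P(k),\mathbf y(k+1))\in\mathcal S_k,\qquad k=0,\dots,K-1. \tag{3}$$
We require a continuous map that assigns such a state sequence to every admissible device trajectory. In particular, $\mathcal F\subseteq\mathcal M$. The model is *linear* if this map is $\mathbf y(k)=H\mathbf e(k)$ for a matrix $H$ whose row space contains $\mathbf 1^\top$. ■

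Linear models correspond to the projections of [1, Sec. II-D]. Under Assumption 2, retaining the total energy is necessary on long horizons. Indeed, if $H\mathbf v=0$ and $\mathbf 1^\top\mathbf v>0$, a small step along $\mathbf v$ from the half-charged state absorbs energy without changing $\mathbf y$. The model can repeat this step indefinitely.

The general definition allows nonconvex, time-varying sets $\mathcal S_k$ and states that depend on the whole trajectory. If the $\mathcal S_k$ are convex and $\mathcal F\subseteq\mathcal M$, the continuous map always exists: triangulate $\mathcal F$, choose state sequences at the vertices, and interpolate. Hence every outer approximation by $d$ time-varying batteries is covered, whatever their bounds.

### C. Problem Statement

**Definition 2 (Accuracy).** A model has *accuracy* $\alpha\ge1$ if $\mathcal M\subseteq\alpha\mathcal F$. ■

The derated model $\alpha^{-1}\mathcal M$ then lies between $\alpha^{-1}\mathcal F$ and $\mathcal F$. All its schedules can be delivered. For any convex cost, it secures at least the fraction $1/\alpha$ of the optimal saving over idle operation. Accuracy $1$ means that aggregation preserves optimality. We seek the best accuracy attainable with order $d$.

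## III. Summing Bounds over Groups

We first check that one state can be insufficient.

**Example 1 (Consistent but not trackable).** Let $\mathbf u=(1,1)$, $\mathbf c=(2,18)$, $\delta=1$, $\mathcal P=[-1,1]$ and $\mathcal E=[-\frac12,\frac12]$. Both assumptions of [1] hold, and the initial state is a consistent dispersion. The summed battery admits $P=2$ for five steps, but the devices can absorb only $1+5=6$ units in that time. Thus the tracking claim made after [1, Thm. 2] needs further hypotheses: a consistent dispersion need not be reachable from the preceding one. ■

The obstruction is visible in the *capacity curve* (cf. [4], [5])
$$F(t)=\sum_j\min(c_j,tu_j),\qquad t\ge0 .$$
This function is concave and nondecreasing, and $F(t)/t$ is nonincreasing. Under Assumption 2,
$$\text{a schedule in }\mathcal F\text{ absorbs at most }F(n\delta)\text{ in any }n\text{ consecutive steps.} \tag{4}$$

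Sort the devices by increasing duration. Let $\Gamma$ be the polygonal curve from $(0,\sum_j u_j)$ to $(\sum_j c_j,0)$ with successive edges $(c_j,-u_j)$. It is the graph of a convex decreasing function. For $Z=(X,Y)$ put $L_t(Z)=X+tY$. If $Z\in\Gamma$ and $w_j\in[0,1]$ is the fraction of edge $j$ that precedes $Z$, then
$$L_t(Z)-F(t)=\sum_j\big[w_j(c_j-tu_j)_++(1-w_j)(tu_j-c_j)_+\big]. \tag{5}$$
In particular, $F(t)=\min_{Z\in\Gamma}L_t(Z)$.

**Definition 3 (Group model).** Let $Z_0,\dots,Z_d$ lie in this order on $\Gamma$, with $Z_0$ and $Z_d$ its endpoints. The associated *$d$-group model* consists of batteries of the form (1)–(2) with ratings given by $(C_i,-U_i)=Z_i-Z_{i-1}$. Empty groups are omitted. ■

Each group sums the bounds along one arc of $\Gamma$, and at most $d-1$ devices are shared between groups. A group model is linear: $H_{ij}$ is the fraction of device $j$ in group $i$. The group durations are nondecreasing, so the capacity curve of the groups is
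$$G(t)=\sum_i\min(C_i,tU_i)=\min_{0\le i\le d}L_t(Z_i). \tag{6}$$

## IV. Dispersing the Group Schedules

Comparing capacity curves suffices to disperse all schedules, however often they alternate between charging and discharging. The following lemma is a form of Blackwell's comparison theorem for dichotomies [11].

**Lemma 1 (Point-wise dispersion).** *Suppose $G(t)\le\alpha F(t)$ for all $t>0$. Then there is a matrix $T\ge0$ with unit column sums such that*
$$T\mathbf U\le\alpha\mathbf u,\qquad T\mathbf C\le\alpha\mathbf c .$$
*For any admissible group powers $\mathbf p^{\rm g}$ and energies $\mathbf e^{\rm g}$, the trajectory*
$$\mathbf p(k)=\alpha^{-1}T\mathbf p^{\rm g}(k),\qquad \mathbf e(k)=\alpha^{-1}T\mathbf e^{\rm g}(k) \tag{7}$$
*is admissible. Hence the group model has accuracy $\alpha$.*

*Proof.* If no such $T$ exists, separation yields vectors $\mu,\nu\ge0$ with
$$\sum_i\min_j(\mu_jU_i+\nu_jC_i)>\alpha\sum_j(\mu_ju_j+\nu_jc_j).$$
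For $g(\tau)=\min_j(\mu_j+\nu_j\tau)$, this implies
$$\sum_iU_i\,g(C_i/U_i)>\alpha\sum_ju_j\,g(\tau_j).$$
The function $g$ is nonnegative, nondecreasing, concave and piecewise linear. It is therefore a nonnegative combination of $1$, $\tau$ and functions $\min(\tau,t)$. Each of these satisfies the reverse inequality by $G\le\alpha F$, where the first two use small and large $t$. This is a contradiction.

Admissibility of (7) follows because the profiles are convex and contain $0$. Since the columns of $T$ sum to one, (7) delivers $1/\alpha$ times the aggregated schedule. □

**Example 2.** In Example 1, the ratio $G/F$ for one group peaks at $t=10$, so $\alpha=5/3$. One may take $T=(1/6,\,5/6)^\top$. ■

**Remark 1 (Dispersion across groups).** The matrix $T$ need not respect the grouping. A device may serve groups to which it contributes no rating. Thus the individual groups need not be accurate; only the total curve $G$ matters. ■

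## V. Optimal Accuracy of Aggregated Models

Recall that $\alpha_d(r)=1+\sinh^2(\Lambda/(2d))$, where $d\ge1$.

**Theorem 1 (Accuracy of $d$ groups).** *Under Assumption 1, every population has a $d$-group model with $G\le\alpha_d(r)F$. This model has accuracy $\alpha_d(r)$ and admits the dispersion (7).*

**Theorem 2 (Optimality among linear models).** *Let Assumption 2 hold.*

*(a) There is a population of $d+1$ devices for which the accuracy $\alpha$ of any linear model of order $d$ satisfies*
$$\alpha\ge(1-\eta)\,\alpha_d(r).$$

*(b) For every population, if a linear model of order $d$ has accuracy $\alpha$, then some $d$-group model has accuracy $2\alpha/(1-\eta)-1$.*

**Theorem 3 (Nonlinear models).** *Let Assumption 2 hold.*

*(a) There is a population of $d+1$ devices for which the accuracy $\alpha$ of any model of order $d$ satisfies*
$$\alpha\ge(1-\eta)\Big(1+\tanh^2\frac{\Lambda}{2d+2}\Big).$$

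*(b) For every population and all sufficiently small $\delta$, the least order of a model with accuracy $1$ is the number of distinct durations.*

The populations in Theorems 2(a) and 3(a) do not depend on $\delta$. As $\delta\to0$, the worst-case optimal accuracy of linear models is therefore exactly $\alpha_d(r)$. Equivalently, it is the solution $\alpha\ge1$ of $\mathrm T_d(2\alpha-1)=\sqrt r$, where $\mathrm T_d$ is the Chebyshev polynomial. The least order of a linear model that guarantees accuracy $1+\varepsilon$ for all populations and all sampling periods is
$$d_\varepsilon=\left\lceil\frac{\operatorname{arcosh}\sqrt r}{2\operatorname{arsinh}\sqrt\varepsilon}\right\rceil . \tag{8}$$

If we let $\delta\to0$ and then $d\to\infty$, the optimal worst-case error is $(1+o(1))\Lambda^2/(4d^2)$ for group models, linear models and general models alike. Table I gives values for durations between one and eight hours. An error of 1% is guaranteed by 9 groups, whereas the geometric grid needs 53.

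**Table I.** Error $\alpha-1$ in percent for $r=8$ and $\delta\to0$.

| $d$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Geometric grid, from [10] | 91.4 | 34.1 | 14.8 | 6.94 | 3.36 |
| Theorems 1 and 2(a) | 91.4 | 19.2 | 4.58 | 1.13 | 0.28 |
| Lower bound of Theorem 3(a) | 16.1 | 7.62 | 2.84 | 0.89 | 0.25 |

In the proofs we choose the unit of time so that $\tau_{\max}=\cosh\Lambda$ and $\tau_{\min}=1/\cosh\Lambda$.

### A. Proof of Theorem 1

The breakpoints will be the points of $\Gamma$ nearest to the origin in a gradually changing Euclidean norm. For $Z=(X,Y)$ let
$$A(Z)=e^{\Lambda}X+Y,\qquad B(Z)=e^{-\Lambda}X+Y .$$
Put $\gamma=\Lambda/d$ and define inner products
$$Q_i(Z,Z')=e^{-2i\gamma}A(Z)A(Z')+e^{2i\gamma}B(Z)B(Z'),\qquad i=0,\dots,d. \tag{9}$$
Let $Z_i$ minimize $Q_i(Z,Z)$ over the convex hull of $\Gamma$. It is the first point of this hull on its ray from the origin, so $Z_i\in\Gamma$. It is characterized by
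$$\xi_i(Z):=\frac{Q_i(Z_i,Z)}{Q_i(Z_i,Z_i)}\ge1\qquad\text{for all }Z\in\Gamma. \tag{10}$$

The functional $Q_0((0,1),\cdot)$ is a positive multiple of $L_{\tau_{\min}}$, and $Q_d((1,0),\cdot)$ is a positive multiple of $L_{\tau_{\max}}$. By (5), these are minimized at the first and last point of $\Gamma$, respectively. Hence $Z_0$ and $Z_d$ are the endpoints of $\Gamma$.

Fix $i\ge1$. Let $(a,b)$ and $(a',b')$ represent $Z_{i-1}$ and $Z_i$ in the coordinates
$$\big(e^{-(i-1/2)\gamma}A,\;e^{(i-1/2)\gamma}B\big).$$
In these coordinates $Q_{i-1}=\operatorname{diag}(e^{\gamma},e^{-\gamma})$ and $Q_i=\operatorname{diag}(e^{-\gamma},e^{\gamma})$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$
\begin{aligned}
Q_{i-1}(Z_{i-1},Z_i)\,Q_i(Z_{i-1},Z_i)&\le\cosh^2\!\gamma\;(aa'+bb')^2\\
&\le\cosh^2\!\gamma\;Q_{i-1}(Z_{i-1},Z_{i-1})\,Q_i(Z_i,Z_i).
\end{aligned}
$$
Thus $\kappa=\xi_{i-1}(Z_i)$ and $\kappa'=\xi_i(Z_{i-1})$ satisfy $\kappa,\kappa'\ge1$ and $\kappa\kappa'\le\cosh^2\gamma$.

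Now fix $t>0$ and take $Z\in\Gamma$ with $L_t(Z)=F(t)$. The polygon $Z_0Z_1\cdots Z_d$ joins the two axes, so it meets the ray through $Z$. Hence
$$\beta Z=(1-\lambda)Z_{i-1}+\lambda Z_i$$
for some $i$, some $\beta>0$ and some $\lambda\in[0,1]$. Applying $\xi_{i-1}$ and $\xi_i$ and using (10), we get
$$
\begin{aligned}
\beta-1&\le\min\{\lambda(\kappa-1),\,(1-\lambda)(\kappa'-1)\}\\
&\le\tfrac12\sqrt{(\kappa-1)(\kappa'-1)}\le\tfrac12\big(\sqrt{\kappa\kappa'}-1\big)\le\sinh^2(\gamma/2).
\end{aligned}
$$
Consequently $\min_iL_t(Z_i)\le\beta F(t)\le\alpha_d(r)F(t)$. Sorting the points along $\Gamma$ does not change this minimum. Equation (6) and Lemma 1 finish the proof. □

### B. Proof of Theorem 2

A linear model cannot observe a transfer of energy along $\ker H$. We use such a transfer to keep emptying the short-duration devices into the long-duration ones while the population charges.

**Lemma 2 (Unobserved transfers).** *Let Assumption 2 hold. Let $t_1\le\dots\le t_d$ lie in $[\tau_{\min},\tau_{\max}]$, and put $t_0=0$ and $t_{d+1}=\infty$. Define*
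$$x_j=\min_{1\le i\le d}\frac{|c_j-t_iu_j|}{F(t_i)},\qquad m_l=\sum_{j:\;t_l<\tau_j<t_{l+1}}x_j\quad(0\le l\le d).$$
*Suppose $m_0,m_d\ge\varepsilon>0$ and $m_l\ge2\varepsilon$ for $0<l<d$. Then the accuracy of any linear model of order $d$ satisfies $\alpha\ge(1-\eta)(1+\varepsilon)$.*

*Proof.* For $\mathbf z=(z_0,\dots,z_d)$ define $v_j=z_lx_j/m_l$ if $t_l<\tau_j<t_{l+1}$, and $v_j=0$ if $\tau_j$ is one of the $t_i$. Since $H$ has $d$ rows, some $\mathbf z\ne0$ gives $H\mathbf v=0$. Then $\sum_lz_l=\mathbf 1^\top\mathbf v=0$.

Let $V_i=\sum_{l<i}z_l$. Scale $\mathbf z$, changing its sign if necessary, so that $V_i=\max_{i'}|V_{i'}|=\varepsilon$ for some $i\in\{1,\dots,d\}$. Then $|z_0|,|z_d|\le\varepsilon$ and all $|z_l|\le2\varepsilon$. Hence $|v_j|\le x_j$ for all $j$.

Put $t=t_i$ and
$$
(q_j,\Delta_j)=\begin{cases}\big(c_j+F(t)v_j,\;c_j\big),&\tau_j<t,\\ \big(tu_j,\;tu_j-F(t)v_j\big),&\tau_j\ge t.\end{cases}
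$$
Since $F(t)|v_j|\le|c_j-tu_j|$, we have
$$|q_j|\le tu_j,\qquad|\Delta_j|\le c_j,\qquad H\mathbf q=H\boldsymbol\Delta,\qquad\mathbf 1^\top\mathbf q=(1+\varepsilon)F(t).$$

Let $n=\lfloor(t/\delta)(1-2\delta/\tau_{\min})\rfloor$, so that $1-\eta\le n\delta/t\le1$. With $\mathbf e^{\rm c}$ the half-charged state, define
$$\mathbf e^m=\mathbf e^{\rm c}+(m-n/2)(\delta/t)\boldsymbol\Delta,\qquad m=0,\dots,n.$$
In each of these states, device $j$ is at least $\delta u_j$ away from both energy bounds. One step from $\mathbf e^m$ with power $\mathbf q/t$ therefore satisfies the constraints. For $m<n$, its endpoint has the same image under $H$ as $\mathbf e^{m+1}$.

Every state within the energy bounds is reachable at every time $k\ge k_0$ and can be held afterwards. So this step, taken at time $k_0+m$, belongs to an admissible trajectory. It follows that
$$(H\mathbf e^m,\;\mathbf 1^\top\mathbf q/t,\;H\mathbf e^{m+1})\in\mathcal S_{k_0+m},\qquad 0\le m<n .$$
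Reach $\mathbf e^0$ at time $k_0$, concatenate these transitions, and then remain idle. The resulting schedule lies in $\mathcal M$ and absorbs $(n\delta/t)(1+\varepsilon)F(t)$ in $n$ steps. By (4), this is at most $\alpha F(n\delta)\le\alpha F(t)$. □

*Proof of part (a).* Let $\varphi(s)=\cosh s/\cosh(\Lambda-s)$. The addition formulas give
$$\varphi(s)-\varphi(s')=\frac{\sinh\Lambda\,\sinh(s-s')}{\cosh(\Lambda-s)\cosh(\Lambda-s')}, \tag{11}$$
so $\varphi$ increases from $\tau_{\min}$ to $\tau_{\max}$ on $[0,\Lambda]$. With $\gamma=\Lambda/d$, consider the devices
$$c_j=\omega_j\cosh(j\gamma),\qquad u_j=\omega_j\cosh(\Lambda-j\gamma),\qquad j=0,\dots,d, \tag{12}$$
where $\omega_0=\omega_d=\frac12$ and $\omega_j=1$ otherwise. Their durations are $\varphi(j\gamma)$.

Put $s_i=(i-\frac12)\gamma$ and $t_i=\varphi(s_i)$. Telescoping gives
$$\sum_{j<i}c_j=\frac{\sinh s_i}{2\sinh(\gamma/2)},\qquad\sum_{j\ge i}u_j=\frac{\sinh(\Lambda-s_i)}{2\sinh(\gamma/2)},$$
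and therefore
$$F(t_i)=\frac{\sinh\Lambda}{2\sinh(\gamma/2)\cosh(\Lambda-s_i)} .$$
Together with (11), this yields
$$\frac{|c_j-t_iu_j|}{F(t_i)}=2\omega_j\sinh(\gamma/2)\,\sinh|j\gamma-s_i|. \tag{13}$$
Thus $m_l=2\omega_l\sinh^2(\gamma/2)$, and Lemma 2 applies with $\varepsilon=\sinh^2(\gamma/2)$. □

*Proof of part (b).* Consider an arc of $\Gamma$ from $Z$ to $Z'\neq Z$. Its group has the duration $t$ determined by $L_t(Z)=L_t(Z')$. Put $R(Z,Z')=L_t(Z)/F(t)$. This ratio is continuous in $Z'$, and it equals $1$ when the arc lies in one edge.

For any group model, $G$ starts at zero, is linear between consecutive group durations, and is constant after the last one. Since $F$ is concave and nondecreasing,
$$\sup_{t>0}G(t)/F(t)=\max_iR(Z_{i-1},Z_i).$$

Suppose that $\beta>1$ and that no $d$-group model satisfies $G\le\beta F$. Start at the first point $Z_0$ of $\Gamma$ and choose successive points $Z_1,\dots,Z_d$ with $R(Z_{i-1},Z_i)=\beta$. The intermediate value theorem permits each choice, because the whole remaining arc has ratio greater than $\beta$. The durations $t_1\le\dots\le t_d$ of the chosen arcs satisfy
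$$L_{t_i}(Z_{i-1})=L_{t_i}(Z_i)=\beta F(t_i). \tag{14}$$

We claim that $m_l\ge\beta-1$ for all $l$. The function $|c_j-tu_j|/F(t)$ is nonincreasing for $t\le\tau_j$ and nondecreasing for $t\ge\tau_j$. Hence the minimum defining $x_j$ is attained at a $t_i$ adjacent to $\tau_j$. For $l=0$ and $l=d$, the claim now follows from (5) and (14), applied at $(Z_0,t_1)$ and $(Z_d,t_d)$.

Let $0<l<d$, and let $w_j$ be the fractions belonging to $Z_l$. For the devices with $t_l\le\tau_j\le t_{l+1}$, put
$$a_j=\frac{c_j-t_lu_j}{F(t_l)},\qquad b_j=\frac{t_{l+1}u_j-c_j}{F(t_{l+1})} .$$
Edges before $Z_l$ have duration at most $t_{l+1}$, and edges after it have duration at least $t_l$. Summing over these devices, (5) and (14) give
$$\sum_jw_ja_j=\sum_j(1-w_j)b_j=\beta-1 .$$
The quantity $(a_j-b_j)/u_j$ increases with $\tau_j$. So either $a_j\le b_j$ whenever $w_j>0$, or $b_j\le a_j$ whenever $w_j<1$. In both cases $m_l=\sum_j\min(a_j,b_j)\ge\beta-1$, which proves the claim.

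Lemma 2 with $\varepsilon=(\beta-1)/2$ gives $\beta\le\beta^*:=2\alpha/(1-\eta)-1$. Hence for every $\beta>\beta^*$ some $d$-group model satisfies $G\le\beta F$. By (6) and compactness of $\Gamma$, one also satisfies $G\le\beta^*F$. Lemma 1 completes the proof. □

### C. Proof of Theorem 3

We use the Borsuk–Ulam theorem [12] in the following form. If $d<n$, every continuous map from the boundary of $[0,1]^n$ to $\mathbb R^d$ takes equal values at some pair $\mathbf z$ and $\mathbf 1-\mathbf z$. Its use for dimension bounds is standard in nonlinear approximation [13]. We combine it with the cut-and-paste argument of automata theory: two trajectories with the same aggregated state can exchange their futures.

**Lemma 3 (Exchanging futures).** *Let Assumption 2 hold. Let $\tau_1<\dots<\tau_n$ be the distinct durations, and let $u_j$ be the total power rating at duration $\tau_j$. Suppose a model of order $d<n$ has accuracy $\alpha$, and put $\theta=1-(1-\eta)/\alpha$. Then, for some $l\in\{1,\dots,n\}$,*
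$$\tau_l-\tau_{l-1}\le2\theta\Big(\frac{F(\tau_{l-1})}{u_{l-1}}+\frac{F(\tau_l)}{u_l}\Big). \tag{15}$$
*Here $\tau_0=0$, and the first term in parentheses is omitted for $l=1$.*

*Proof.* For $\mathbf z\in[0,1]^n$ write $\bar{\mathbf z}=\mathbf 1-\mathbf z$ and
$$h_j(\mathbf z)=\sum_{l\le j}z_l(\tau_l-\tau_{l-1}).$$
These numbers are nondecreasing in $j$, and $h_j(\mathbf z)+h_j(\bar{\mathbf z})=\tau_j$.

We associate a trajectory with $\mathbf z$. All devices are emptied during the first $k_0$ steps. With $t^*=2k_0\delta$, the devices of duration $\tau_j$ then charge at full power during
$$[\,t^*-h_j(\mathbf z),\;t^*+h_j(\bar{\mathbf z})\,]$$
and are otherwise idle. Averaging over sampling intervals gives an admissible trajectory that depends continuously on $\mathbf z$.

By Borsuk–Ulam, there is a boundary point $\mathbf z$ such that $\mathbf z$ and $\bar{\mathbf z}$ produce the same state $\mathbf y(2k_0)$. By (3), the past of $\mathbf z$ followed by the future of $\bar{\mathbf z}$ is a schedule in $\mathcal M$. Before averaging, the energy it absorbs during $[t^*-h,t^*+h]$, for $0\le h\le\tau_{\max}$, is
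$$W_{\mathbf z}(h)=2\sum_iu_i\min(h_i(\mathbf z),h).$$

Enlarging this window to the sampling grid and using (4), we get $W_{\mathbf z}(h)\le\alpha F(2h+2\delta)$. If $2h\ge\tau_{\min}$, then $F(2h+2\delta)\le(1+2\delta/\tau_{\min})F(2h)$. If $2h<\tau_{\min}$, then directly $W_{\mathbf z}(h)\le2h\sum_iu_i=F(2h)$. In both cases
$$(1-\theta)W_{\mathbf z}(h)\le F(2h). \tag{16}$$
The opposite exchange gives (16) for $\bar{\mathbf z}$.

By monotonicity of the $h_i$,
$$W_{\mathbf z}(h_j(\mathbf z))+W_{\bar{\mathbf z}}(h_j(\bar{\mathbf z}))=2F(\tau_j).$$
Put $\zeta_j=2h_j(\mathbf z)-\tau_j$ and $\zeta_0=0$. Adding the two instances of (16) gives
$$2(1-\theta)F(\tau_j)\le F(\tau_j+\zeta_j)+F(\tau_j-\zeta_j)\le2F(\tau_j)-u_j|\zeta_j|.$$
The last step holds because $F$ is concave and its slope drops by $u_j$ at $\tau_j$. Hence $|\zeta_j|\le2\theta F(\tau_j)/u_j$ for all $j\ge1$.

Finally, some $z_l$ is $0$ or $1$. For this $l$ we have $|\zeta_l-\zeta_{l-1}|=\tau_l-\tau_{l-1}$, and (15) follows. □

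*Proof of part (a).* Let $n=d+1$, $\gamma=\Lambda/n$ and $s_j=(j-\frac12)\gamma$. Take
$$c_j=\cosh s_j,\qquad u_j=\cosh(\Lambda-s_j),\qquad j=1,\dots,n .$$
The durations $\varphi(s_j)$ lie in $[\tau_{\min},\tau_{\max}]$. Telescoping gives
$$\sum_{i<j}c_i=\frac{\sinh(s_j-\gamma/2)}{2\sinh(\gamma/2)},\qquad\sum_{i\ge j}u_i=\frac{\sinh(\Lambda-s_j+\gamma/2)}{2\sinh(\gamma/2)} .$$
From these sums and (11),
$$F(\tau_j)=\frac{\sinh\Lambda\,\coth(\gamma/2)}{2u_j},\qquad\tau_l-\tau_{l-1}=\frac{\sinh\Lambda\,\sinh\gamma}{u_{l-1}u_l}\quad(l\ge2).$$

If (15) holds with $l\ge2$, then $1\le u_{l-1}/u_l\le e^\gamma$ gives
$$\cosh\gamma-1=\sinh\gamma\,\tanh(\gamma/2)\le\theta\Big(\frac{u_l}{u_{l-1}}+\frac{u_{l-1}}{u_l}\Big)\le2\theta\cosh\gamma .$$
If it holds with $l=1$, then
$$\theta\ge\frac{\cosh(\Lambda-\gamma/2)\sinh(\gamma/2)}{\sinh\Lambda}\ge\frac{1-e^{-\gamma}}2 .$$
In both cases $\theta\ge\frac12(1-1/\cosh\gamma)$. Therefore
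$$\frac{\alpha}{1-\eta}=\frac1{1-\theta}\ge\frac{2\cosh\gamma}{1+\cosh\gamma}=1+\tanh^2\frac\gamma2. \qquad\square$$

*Proof of part (b).* One group per distinct duration gives $G=F$, and hence accuracy $1$ by Lemma 1. With fewer states, (15) bounds $\theta$ below by a positive constant that depends only on the ratings. Accuracy $1$ would mean $\theta=\eta$, which is impossible for small $\delta$. □

## VI. Discussion

The results lead to the following procedure.

(i) Sort the devices by duration and find the breakpoints from (9).

(ii) Sum the ratings within each group and compute $\alpha=\max_tG(t)/F(t)$, which is attained at a group duration.

(iii) Obtain $T$ from the linear feasibility problem in Lemma 1.

(iv) Schedule over $\alpha^{-1}\mathcal M$ and disperse by (7).

Steps (i)–(iii) do not depend on the profiles, the horizon or the cost. A population with several classes of profiles can be treated class by class.

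### A. Device-Specific Profiles

Some restriction like Assumption 1 is needed for any reduction of order. Let $\delta=1$ and $K=2N$. Suppose device $j$ has energy range $[0,1]$, may charge at up to unit power only at step $j-1$, and may discharge at up to unit power only at step $N+j-1$. Both assumptions of [1] hold, and every schedule in $\mathcal F$ satisfies
$$P(j-1)+P(N+j-1)\ge0 .$$

For $\mathbf z\in[0,1]^N$, let device $j$ charge and later discharge $z_j$. If $d<N$, some boundary pair $\mathbf z,\bar{\mathbf z}$ shares the state $\mathbf y(N)$. After interchanging the two if necessary, $z_j=0$ for some $j$. The past of $\mathbf z$ followed by the future of $\bar{\mathbf z}$ then has $P(j-1)+P(N+j-1)=-1$. So no model of order below $N$ has finite accuracy.

### B. Approximation of Concave Functions

For relative error $\varepsilon\to0$, the method of [10] uses about $\ln r/(4\varepsilon)$ tangents. The lower bound proved there for tangent approximations is about $\ln r/\sqrt{32\varepsilon}$. For concave majorants, the correct number is given by (8).

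**Corollary 1 (Number of pieces).** *Let $f\ge0$ be concave and nondecreasing on $[0,\infty)$, and let $\varepsilon>0$. There is a minimum $\psi$ of at most $d_\varepsilon+1$ affine functions such that $f\le\psi\le(1+\varepsilon)f$ on $[\tau_{\min},\tau_{\max}]$. For some such $f$, at least $d_\varepsilon-1$ affine functions are needed.*

*Proof.* We may assume $f\not\equiv0$. Interpolate $f$ on a grid of the interval that includes its endpoints. Extend the interpolant linearly to the origin and by a constant to the right. The result is a capacity curve, so Theorem 1 and (6) supply $d_\varepsilon+1$ affine functions. Their coefficients stay bounded as the grid is refined, and a convergent subsequence gives $\psi$.

For the converse, assume $d=d_\varepsilon-1\ge1$ and let $f=F$ belong to (12). Then $\varepsilon<\sinh^2(\gamma/2)$. Let $\ell$ be one of the affine functions, so that $D=\ell-F\ge0$ on the interval. By concavity of $F$, the set where $\ell\le(1+\varepsilon)F$ is an interval.

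Suppose this set contains both $t_i$ and $t_{i+1}$. By (13), $D(t)<u_i|t-\tau_i|/2$ at both points. Since $D(\tau_i)\ge0$, the slope of $D$ then jumps by less than $u_i$ at $\tau_i$. But the jump equals $u_i$, a contradiction. Hence each of $t_1,\dots,t_d$ needs its own affine function. □

## VII. Conclusion

We have quantified the trade-off between order and accuracy for lossless storage devices with common constraint profiles. Summing bounds over $d$ groups gives accuracy $\alpha_d(r)$ and permits a constant linear dispersion. For stationary profiles, long horizons and vanishing sampling period, this is the exact worst-case optimum among linear projections that retain the total energy. It is also asymptotically optimal among all continuous aggregations.

The exact optimum for nonlinear models of a fixed order remains open. So do the corresponding rates for devices with individual efficiencies, initial states of charge, or ratios of charging to discharging power.
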